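# Optimal Certification of Bayesian MSE Lower Bounds for Arbitrary Likelihoods with Untrusted Score-Based Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian Cramér-Rao bound (CRB) is used to show that no estimator can beat a given mean square error (MSE). When the prior is known only through $N$ samples, the bound can be estimated with a score-based model, but its validity then rests on that model. This work determines the largest MSE lower bound that can be certified from the samples, for every known likelihood and with no assumption on the prior beyond bounded support. Let $r_M$ be the expected minimum MSE (MMSE) under the empirical distribution of $M$ prior samples. Given an untrusted model within total variation distance $\delta$ of the prior, the best guaranteed value is $r_M$ with $M\asymp N^2\log(e+eN\delta)/(1+N\delta)$, up to an additive error $\epsilon$ and factors in $M$ that are polynomial in $\epsilon$. Thus $N$ samples are worth $N\log N$ without a model and $N^2$ with an accurate one. One procedure attains this value without knowing $\delta$ and remains valid when the model is wrong. We also prove that, for every likelihood, estimating the MMSE takes a logarithmic factor fewer samples than learning an estimator that attains it. A key tool is an exact representation of the bias of the empirical MMSE as a missing mass.

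## I. Introduction

A lower bound on the MSE tells a system designer when further work on an estimator is pointless. In Bayesian problems the standard choice is the Bayesian CRB [1], which requires both the likelihood and the prior. Physics often supplies the likelihood, while the prior is available only as a data set.

Scope Crafts, Zhang, and Zhao [2] proposed to learn the score of the prior by score matching and to insert it into the Bayesian CRB. Their error bounds for the CRB assume a well-specified score model, and they ask for information-theoretic limits on data-driven bounds. Some assumption is unavoidable for the CRB itself, because an undetectably small, rapidly oscillating perturbation of the prior can make its Fisher information arbitrarily large [5]. The MMSE, however, is continuous in total variation. This leaves open the question behind their program: how large a lower bound on the MSE can be *certified* from $N$ samples, and how much does a learned prior help if it is not trusted?

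### A. Data-Driven Lower Bounds on the MSE

Existing approaches can be divided into model-based and distribution-free ones. The model-based approach of [2] has been extended to unknown measurement models [3] and to latent representations of images [4].

Distribution-free approaches start from the empirical prior, as in the study of image denoising by Levin and Nadler [6]. The closest general results are due to Müller, Luo, and Barber [7]. In our setting they imply that the certifiable value lies between about $r_N$ and $r_{CN^2}$. The upper limit comes from a birthday argument, which was used for mutual information in [8]. The examples in [7] show that, for general model classes, either end of this range can be the truth.

More is known on finite alphabets. There, polynomial approximation enlarges the effective sample size from $N$ to $N\log N$ for entropy, support size, and unseen species [9]–[12]. Jiao, Han, Fischer-Hwang, and Weissman [13] formulated the principle that estimating a Bayes risk from $N$ samples is as accurate as attaining it from $N\log N$ samples, and verified it in finite-alphabet case studies. Canonne, Jain, Kamath, and Li [14] determined, up to a logarithm, the cost of testing whether a discrete distribution is close to an inexact model. We borrow Chebyshev weights and moment matching from these works. Their estimators rely on symbol counts, which are not available for a general likelihood.

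### B. Our Contributions

Define the effective sample size

$$
M_N(\delta)\triangleq\frac{N^2\log\big(e(1+N\delta)\big)}{1+N\delta},\qquad 0\le\delta\le1. \tag{1}
$$

Our main result (Theorem 5) states that a model of accuracy $\delta$ allows one to certify $r_M$ with $M\asymp M_N(\delta)$, and that no valid procedure can guarantee more. Both directions hold for each likelihood and each model separately. The constants do not depend on the dimension. In particular, both ends of the range, $N\log N$ and $N^2$, are attained for every likelihood.

The gain without a model comes from a structural identity (Theorem 1). For every prior and likelihood, the bias of the empirical MMSE has the same form as the expected missing mass in species sampling. The role of the symbol counts is played by the empirical MMSE after $k$ posterior draws have been deleted.

We then prove the principle of [13] for the MMSE under an arbitrary likelihood (Theorem 6). Finally, we compute the exact limit of the certifiable value in high-dimensional denoising, where an accurate model halves the exponent of the required sample size.

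### C. Organization

Section II collects preliminaries, and Section III defines the certificates. Sections IV and V analyze them without and with a prior model. Section VI gives the two applications, and Section VII concludes. Three proofs are completed in the appendices.

## II. Background and Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, and $\chi^2(P\|Q)$ for the chi-square divergence. The empirical distribution of $m$ i.i.d. samples from $P$ is $P_m$. Logarithms are natural and $0/0=0$. The letters $c,C$ denote positive universal constants that may change from line to line.

### B. The MMSE and Its Empirical Version

Two assumptions are in force throughout.

**Assumption II.1 (Bounded Support).** All priors are supported on a known compact convex set $\mathcal X\subset\mathbb R^D$, scaled to have diameter at most one.

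**Assumption II.2 (Known Likelihood).** The likelihood $w(y|x)$ is a known, jointly measurable probability density with respect to a $\sigma$-finite measure $dy$ on a Euclidean space.

By projection, estimators $a(y)$ may be taken to have values in $\mathcal X$. For a function $0\le v\le w$, let

$$
\mathcal R_v(a;P)\triangleq\iint\|x-a(y)\|^2v(y|x)\,P(dx)\,dy,\qquad R_v(P)\triangleq\min_a\mathcal R_v(a;P).
$$

The MMSE is $R(P)\triangleq R_w(P)$. It is at least the trace of the Bayesian CRB whenever that bound applies. For real $M>0$, define

$$
r_M(P)\triangleq\mathbb E\,R(P_{\lceil M\rceil}).
$$

This is the average MMSE of a random codebook with $\lceil M\rceil$ words.

Since the loss lies in $[0,1]$, we have $0\le R_{v'}(P)-R_v(P)\le\iint(v'-v)\,dP\,dy$ when $v\le v'$. For the same reason, and by coupling the samples,

$$
|R(P)-R(Q)|\le\mathrm{TV}(P,Q),\qquad|r_M(P)-r_M(Q)|\le\mathrm{TV}(P,Q). \tag{2}
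$$

The Efron–Stein inequality then gives $\operatorname{var}R(P_m)\le1/m$.

**Lemma 1.** *Suppose $0\le v\le w$ and $v(y|x)\le h(y)$, where $\int h\,dy\le K$. Let $\hat a$ minimize $\mathcal R_v(\cdot\,;P_m)$. Then*

$$
\mathbb E\,R_v(P_m)\ge R_v(P)-3\sqrt{K/m},\qquad\mathbb E\,\mathcal R_v(\hat a;P)\le R_v(P)+3\sqrt{K/m}.
$$

*Proof.* Place the origin in $\mathcal X$ and expand the square. Then $\mathcal R_v(a;P)-\mathcal R_v(a;P_m)$ is a mean-zero term that does not depend on $a$, plus a term bounded uniformly in $a$ by

$$
\int\Big(\Big|\int v\,d(P-P_m)\Big|+2\Big\|\int xv\,d(P-P_m)\Big\|\Big)dy.
$$

The expectation of this bound is at most $3\int\big(h\int v\,dP/m\big)^{1/2}dy\le3\sqrt{K/m}$. Hence $\mathbb E[\mathcal R_v(\hat a;P)-R_v(P_m)]\le3\sqrt{K/m}$. Both claims follow because $\mathbb ER_v(P_m)\le R_v(P)\le\mathcal R_v(\hat a;P)$. ∎

Let $w_P(y)\triangleq\int w(y|x)P(dx)$, and let $R^{(K)}(P)$ denote $R_v(P)$ for $v=w\,\mathbf 1\{w\le Kw_P\}$. The next lemma combines Shannon's threshold decoder [15] with the truncation used in importance sampling [16].

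**Lemma 2.** *For all $K,M>0$,*

$$
R^{(K)}(P)-3\sqrt{K/M}\le r_M(P)\le R^{(K)}(P)+M/K.
$$

*Proof.* The first inequality follows from Lemma 1 with $h=Kw_P$. For the second, output the first codeword $x_j$ with $w(y|x_j)>Kw_P(y)$. If there is none, use the estimator that attains $R^{(K)}(P)$. By Markov's inequality, some incorrect codeword passes the threshold with probability at most $(\lceil M\rceil-1)/K\le M/K$. Outside this event the loss is zero whenever the correct codeword passes, and the remaining case contributes at most $R^{(K)}(P)$. ∎

In particular,

$$
R(P)-r_M(P)\le\mathbb P[w(y|x)>Kw_P(y)]+3\sqrt{K/M}.
$$

Thus $r_M$ is close to the MMSE once $\log M$ comfortably exceeds the information density $\log(w/w_P)$.

### C. Poisson Sampling

Set $n\triangleq N/2$. Our procedures draw $N'\sim\mathrm{Poi}(n)$ and use the first $N'$ samples. They output zero if $N'>N$, which has probability at most $2/N$. Theorems 2 and 3 are stated for the untruncated sample, which is a Poisson process with intensity $nP$.

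Let $D_xF$ be the change in a statistic $F$ when $x$ is added to the sample. For square-integrable $F$, the Poincaré inequality for Poisson processes [17, Theorem 18.7] states that

$$
\operatorname{var}F\le n\int\mathbb E(D_xF)^2\,P(dx). \tag{3}
$$

## III. Proposed Certificates

A *certificate* is a possibly randomized function $\hat L$ of $N$ i.i.d. prior samples such that

$$
\mathbb P[\hat L\le R(P)]\ge0.9\quad\text{for every prior }P\text{ on }\mathcal X.
$$

On this event every estimator has MSE at least $\hat L$, including estimators trained on the same data. Higher confidence can be obtained by taking a median over independent batches.

Both of our constructions use the following weights, which are derived from the Fejér kernel.

**Lemma 3.** *For every odd $J\ge1$ there are numbers $\beta_k$ with $\beta_0=1$, $\beta_k=0$ for $k\ge J$, and $|\beta_k|\le2^{-k}8^{J-1}$, such that*

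$$
\kappa(\lambda)\triangleq\sum_{k\ge0}\beta_k\frac{e^{-\lambda}\lambda^k}{k!}\quad\text{satisfies}\quad0\le\kappa(\lambda)\le\frac1{1+J\lambda/6}\quad\text{for all }\lambda\ge0.
$$

*Proof.* See Appendix A. ∎

**Without a model.** For a set $A$ of sample indices, define

$$
\mathrm{sc}_y(A)\triangleq\min_{a\in\mathcal X}\sum_{i\in A}w(y|x_i)\|x_i-a\|^2.
$$

For each $y$, give index $i$ an independent exponential clock of rate $w(y|x_i)$. Let $A_k$ be the set of indices left after the first $k$ clocks ring. If fewer than $k$ clocks ever ring, delete all those that do. This deletes $k$ draws without replacement from the empirical posterior. Set

$$
\Phi_k\triangleq\int\mathbb E_{\rm clocks}\big[\mathrm{sc}_y(A_k)\big]dy,\qquad\hat R_J\triangleq\frac1n\sum_{k=0}^{J-1}(\beta_k-\beta_{k+1})\Phi_k. \tag{4}
$$

**With a model.** Let $Q$ be any distribution on $\mathcal X$, for example a score-based model trained on separate data. Fix $K>0$ and put

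$$
\nu(dy)\triangleq Kw_Q(y)\,dy,\qquad b(x,y)\triangleq\frac{w(y|x)\mathbf 1\{w(y|x)\le Kw_Q(y)\}}{Kw_Q(y)}.
$$

Then $\nu$ has mass $K$, and

$$
0\le b\le1,\qquad\int b(x,y)\,\nu(dy)\le1,\qquad\int b(x,y)\,Q(dx)\le1/K. \tag{5}
$$

Let $a(y)=\int xb\,dQ/\int b\,dQ$, with an arbitrary value in $\mathcal X$ if the denominator vanishes. Its truncated loss is $\ell(x)\triangleq\int\|x-a(y)\|^2b(x,y)\,\nu(dy)\in[0,1]$.

The certificate measures the risk of $a$ and subtracts a bound on how much any estimator could improve on it. For each $y$, form a random set $B_y$ that contains each index $i$ independently with probability $b(x_i,y)$. Define

$$
\Gamma_y(B)\triangleq\frac{1-\beta_{|B|-1}}{|B|-1}\sum_{i,j\in B,\ i\ne j}\langle x_i-a(y),x_j-a(y)\rangle
$$

for $|B|\ge2$, and $\Gamma_y(B)=0$ otherwise. With $\mathbb E_B$ denoting expectation over $B_y$ only, let

$$
\hat\ell\triangleq\frac1n\sum_i\ell(x_i),\qquad\hat T\triangleq\frac1n\int\mathbb E_B\Gamma_y(B_y)\,d\nu,\qquad\hat S\triangleq\int\mathbb E_B\big[|B_y|\mathbf 1\{|B_y|\ge2\}\big]d\nu.
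$$

For a confidence parameter $t\ge1$, set

$$
T^+\triangleq\max\Big\{0,\ \hat T+\frac{t8^J(\sqrt{\hat S}+2t)}n\Big\},\qquad\hat L_{K,J}\triangleq\hat\ell-\frac t{\sqrt n}-T^+-\sqrt{\frac{6KT^+}{Jn}}. \tag{6}
$$

## IV. Guarantees without a Prior Model

### A. A Representation of the Empirical MMSE

We first show that the means of all the statistics $\Phi_k$, at all sample sizes, are determined by one measure on the unit interval.

**Theorem 1.** *For every prior $P$ and likelihood $w$ there is a nonnegative measure $\mu$ on $[0,1]$, of total mass $R(P)$, such that for a sample of fixed size $m\ge1$ and every $k\ge0$,*

$$
\mathbb E\Phi_k=m\int\mathbb P[\mathrm{Bin}(m-1,u)>k]\,\mu(du). \tag{7}
$$

*In particular, $r_m(P)$ is nondecreasing in $m$, and*

$$
R(P)-r_m(P)=\int(1-u)^{m-1}\mu(du). \tag{8}
$$

*Proof.* Observations with $w_P(y)=0$ contribute nothing, and those with $w_P(y)=\infty$ form a null set. Fix any other $y$, abbreviate $w=w(y|x)$, and define

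$$
\psi(t)=\int(1-e^{-tw})\,dP,\qquad\rho(t)=\min_a\int\|x-a\|^2we^{-tw}\,dP.
$$

The function $\psi$ is strictly increasing. The function $\rho$ is continuous, nonincreasing, and tends to zero. Put $g_y(u)=\rho(\psi^{-1}(u))$ for $u<\psi(\infty)$ and $g_y(u)=0$ otherwise.

By dominated convergence, $g=\int g_y\,dy$ is continuous and nonincreasing on $[0,1]$, with $g(0)=R(P)$ and $g(1)=0$. Define $\mu$ by $\mu((u,1])=g(u)$.

Both sides of (7) vanish for $m=1$, so let $m\ge2$. Write $w_i=w(y|x_i)$ and

$$
V(A)=\tfrac12\sum_{i,j\in A}w_iw_j\|x_i-x_j\|^2=\mathrm{sc}_y(A)\sum_{i\in A}w_i.
$$

Let $A(t)$ be the set of clocks that have not rung by time $t$. Given $A_k$, the process stays in that state for a mean time $1/\sum_{i\in A_k}w_i$. Therefore

$$
\mathbb E_{\rm clocks}\,\mathrm{sc}_y(A_k)=\int_0^\infty\mathbb E_{\rm clocks}\big[V(A(t))\mathbf 1\{|A(t)|=m-k\}\big]dt.
$$

Now average over the sample. A pair $i\ne j$ contributes when both of its clocks survive and exactly $k$ of the other $m-2$ clocks have rung. Each of those rings by time $t$ independently with probability $\psi(t)$. Moreover,

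$$
\tfrac12\mathbb E\big[w_iw_je^{-t(w_i+w_j)}\|x_i-x_j\|^2\big]=\psi'(t)\rho(t).
$$

Substituting $u=\psi(t)$ and integrating over $y$ gives

$$
\mathbb E\Phi_k=m(m-1)\int_0^1g(u)\,\mathbb P[\mathrm{Bin}(m-2,u)=k]\,du.
$$

The derivative of $\mathbb P[\mathrm{Bin}(m-1,u)>k]$ in $u$ is $(m-1)\mathbb P[\mathrm{Bin}(m-2,u)=k]$, so Fubini's theorem yields (7). Since $\Phi_0=mR(P_m)$, the case $k=0$ is (8). ∎

The right side of (8) has the form of an expected missing mass, which suggests extrapolating in $m$ as in species estimation. To control the variance of the extrapolation, we show that a single sample has bounded influence.

**Lemma 4.** *For every sample and every $x\in\mathcal X$, we have $0\le D_x\Phi_k\le k+1$.*

*Proof.* Fix $y$ and let $w_0=w(y|x)$. Adding a point to $A$ increases $\mathrm{sc}_y(A)$ by an amount between zero and the weight of that point. This settles $k=0$.

Let $k\ge1$, and use the same clocks for the old points in both samples. If fewer than $k$ old points have positive weight, both values of $\mathrm{sc}_y$ vanish. Otherwise, let the $k$th old clock to ring have index $j$ and ring at time $\theta$.

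If the new clock rings after $\theta$, the remaining set gains the new point. If it rings before $\theta$, which has conditional probability at most $w_0\theta$, the remaining set gains $j$ instead. The expected increase thus lies in $[0,\,w_0+w_0\mathbb E(w_j\theta)]$.

Given the order of ringing, $\theta$ is a sum of $k$ exponential variables. Each has rate at least $w_j$, since $j$ is still present during all $k$ waiting periods. Hence $\mathbb E(w_j\theta)\le k$. Integrating over $y$ and using $\int w_0\,dy=1$ completes the proof. ∎

### B. Certificate Bounds

**Theorem 2.** *Let $N\ge2$, let $J$ be the largest odd integer with $8^{J-1}\le N^{1/4}$, and let $\hat L_0\triangleq\hat R_J-120N^{-1/4}$. For every prior $P$, with probability at least $0.99$, the following holds for all $\epsilon>0$:*

$$
r_{c\epsilon N\log N}(P)-\epsilon-240N^{-1/4}\le\hat L_0\le R(P).
$$

*Proof.* Averaging (7) over $m\sim\mathrm{Poi}(n)$ gives $\mathbb E\Phi_k=n\int\mathbb P[\mathrm{Poi}(nu)>k]\,\mu(du)$. The sum in (4) telescopes, so

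$$
\mathbb E\hat R_J=\int\big(1-\kappa(nu)\big)\mu(du)\le R(P).
$$

Put $z=Jnu/6$ and $M=\epsilon Jn/6$. Then

$$
1-(1-u)^{\lceil M\rceil-1}\le\min\{1,\epsilon z\}\le\frac z{1+z}+\epsilon\le1-\kappa(nu)+\epsilon.
$$

The middle inequality is immediate for $z\ge1/\epsilon$. On $[0,1/\epsilon]$ it follows from the convexity of $\epsilon z-z/(1+z)$. By (8), $\mathbb E\hat R_J\ge r_M(P)-\epsilon$.

Lemmas 3 and 4 give

$$
|D_x\hat R_J|\le\frac1n\sum_k(2k+1)|\beta_k|\le\frac{8^J}n.
$$

By (3), the standard deviation of $\hat R_J$ is at most $8^J/\sqrt n\le12N^{-1/4}$. Chebyshev's inequality and $J\ge(\log N)/17$ give the result. ∎

**Remark 1.** No integration over the observation space is needed. The quantity $\Phi_k/N'$ is the mean of $\mathrm{sc}_y(A_k)/\sum_iw(y|x_i)\in[0,1]$ when $y$ is simulated from a randomly chosen sample point. Using $N'$ simulations at most doubles the variance bound above and costs $O(N^2)$ likelihood evaluations.

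## V. Guarantees with a Prior Model

### A. Certificate Bounds

For the true prior $P$, define $p(y)=\int b\,dP$ and $m(y)=\int(x-a(y))\,b\,dP$, so that $\|m\|\le p$. Let

$$
T\triangleq\int\frac{\|m\|^2}p\big(1-\kappa(np)\big)d\nu,\qquad S\triangleq\int np\,(1-e^{-np})\,d\nu.
$$

**Lemma 5.** *For every prior $P$,*

$$
\mathbb E\hat T=T,\qquad\operatorname{var}\hat T\le64^JS/n^2,\qquad\mathbb E\hat S=S,\qquad\operatorname{var}\hat S\le4S.
$$

*Proof.* The points indexed by $B_y$ form a Poisson process with intensity $nb(\cdot,y)P$. Given $|B_y|=k\ge1$, the mean of $\Gamma_y$ is $k(1-\beta_{k-1})\|m/p\|^2$. Averaging over $k\sim\mathrm{Poi}(np)$ gives $\mathbb E\hat T=T$. The identity $\mathbb E\hat S=S$ follows in the same way.

For $|B|=k$, the double sum in $\Gamma_y(B)$ is at most $k(k-1)$ in absolute value, and it changes by at most $2k$ when a point is added. The part of $\Gamma_y$ without $\beta$ therefore changes by at most $3$. The part with $\beta$ is bounded by $k|\beta_{k-1}|\le8^{J-1}$. Thus adding a point changes $\Gamma_y$ by at most $3+2\cdot8^{J-1}\le8^J$, and does not change it if $B$ is empty. Consequently,

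$$
|D_x\hat T|\le\frac{8^J}nU(x),\qquad|D_x\hat S|\le2U(x),\qquad U(x)\triangleq\int b(x,y)\,\mathbb P_B[B_y\ne\emptyset]\,d\nu.
$$

By (5), $U\le1$. Hence $n\int\mathbb EU^2dP\le n\int\mathbb EU\,dP=S$, and (3) gives both variance bounds. ∎

The variance of $\hat T$ is thus controlled by a quantity that can itself be estimated. This is what keeps the certificate valid when $Q$ is wrong.

**Theorem 3.** *For any prior $P$, let $\delta=\mathrm{TV}(P,Q)$ and $\tau=T+t8^J(2\sqrt S+3t)/n$. With probability at least $1-3/t^2$,*

$$
R^{(K)}(Q)-\delta-\frac{2t}{\sqrt n}-\tau-\sqrt{\frac{6K\tau}{Jn}}\le\hat L_{K,J}\le R(P). \tag{9}
$$

*Moreover,*

$$
T\le2\delta,\qquad S\le4n^2/K+2n\delta. \tag{10}
$$

*If $J=1$, then also*

$$
T\le n\chi^2(P\|Q)/K,\qquad S\le n^2\big(1+\chi^2(P\|Q)\big)/K. \tag{11}
$$

*Proof.* Let $G=\int\|m\|^2/p\,d\nu$. Completing the square for $v=w\mathbf 1\{w\le Kw_Q\}$ gives

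$$
R(P)\ge R_v(P)=\int\ell\,dP-G.
$$

Lemma 3 implies $1/(1-\kappa(\lambda))\le1+6/(J\lambda)$. By the Cauchy–Schwarz inequality and $\|m\|\le p$,

$$
G^2\le T\int\frac{\|m\|^2}p\Big(1+\frac6{Jnp}\Big)d\nu\le T\Big(G+\frac{6K}{Jn}\Big).
$$

Hence $G\le T+\sqrt{6KT/(Jn)}$.

By Lemma 5, the bound $\operatorname{var}\hat\ell\le1/n$, and Chebyshev's inequality, with probability at least $1-3/t^2$ we have

$$
\Big|\hat\ell-\int\ell\,dP\Big|\le\frac t{\sqrt n},\qquad|\hat T-T|\le\frac{t8^J\sqrt S}n,\qquad|\hat S-S|\le2t\sqrt S.
$$

The last inequality implies $\sqrt S-2t\le\sqrt{\hat S}\le\sqrt S+t$. It follows that $T\le T^+\le\tau$. Together with $\int\ell\,dP\ge\int\ell\,dQ-\delta=R^{(K)}(Q)-\delta$, this proves (9).

The definition of $a$ gives $m=\int(x-a)\,b\,d(P-Q)$. By (5), $T\le\int\|m\|\,d\nu\le2\delta$. Next, $p\le1/K+\Delta$, where $\Delta(y)=\int b\,d(P-Q)_+$ satisfies $\int\Delta\,d\nu\le\delta$. Considering which of $1/K$ and $\Delta$ is larger gives

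$$
np(1-e^{-np})\le\min\{np,(np)^2\}\le4n^2/K^2+2n\Delta.
$$

Integration proves (10).

For (11), let $f=dP/dQ$. The Cauchy–Schwarz inequality and (5) give

$$
\|m\|^2\le K^{-1}\int b\,(f-1)^2dQ,\qquad p^2\le K^{-1}\int b\,f^2dQ.
$$

When $J=1$ we have $\kappa(\lambda)=e^{-\lambda}$, so $T\le n\int\|m\|^2d\nu$ and $S\le n^2\int p^2d\nu$. Another use of (5) proves (11). ∎

### B. Optimality

The following converse holds around every model. Its first part is the birthday bound of [7], included for completeness.

**Theorem 4.** *Let $\hat L$ be any certificate and $Q$ any distribution on $\mathcal X$.*

*(a) Under the prior $Q$, with probability at least $0.8$, $\hat L\le r_{100N^2}(Q)+1/N$.*

*(b) For each $\delta\in[1/N,1]$ there is a prior $P$ with $\mathrm{TV}(P,Q)\le\delta$ under which, with probability at least $0.8$,*

$$
\hat L\le r_{CN\log(eN\delta)/\delta}(Q)+3\delta.
$$

*Proof Sketch.* We add a small amount of random atomic mass both to $Q$ and to a random codebook drawn from $Q$. The atom sizes are chosen by moment matching so that $N$ samples cannot distinguish the two resulting priors. Validity for the second then limits the output for the first. The full proof is in Appendix B. ∎

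We can now state the main result.

**Theorem 5.** *Fix any likelihood, any model $Q$, any $\epsilon\in(0,1)$, and any $N\ge C\epsilon^{-5}$. Let $M_N$ be given by (1).*

*(a) There is a certificate, depending only on $w,Q,N,\epsilon$, with the following property. For every prior $P$, with $\delta=\mathrm{TV}(P,Q)$ and with probability at least $0.9$,*

$$
r_{c\epsilon^7M_N(\delta)}(P)-\epsilon\le\hat L\le R(P).
$$

*If $\chi^2(P\|Q)\le c\epsilon^2$, the same holds with $N^2$ in place of $M_N(\delta)$.*

*(b) For every certificate and every $\delta\in[0,1]$, there is a prior $P$ with $\mathrm{TV}(P,Q)\le\delta$ under which, with probability at least $0.8$,*

$$
\hat L\le r_{CM_N(\delta)/\epsilon}(P)+\epsilon.
$$

*Proof.* (a) Let $\eta=c_0\epsilon$ for a small universal $c_0\le1/200$. We may assume $N\ge\eta^{-5}$. Set $t=1/\eta$. For each integer $1\le s\le\eta^5N$, let $J_s$ be the largest odd integer with $8^{J_s-1}\le\sqrt s$, and put

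$$
K_s=\eta^6N^2\log(es)/s,\qquad\rho_s=R^{(K_s)}(Q).
$$

Then $J_s\ge\log(es)/10$, and $\rho_s\in[0,1]$ is nonincreasing in $s$.

Suppose $\delta\le s/N$. By (10), $T\le2s/N$ and $S\le2s\eta^{-6}$, so $\tau\le C\eta^{-4}s/N$. It follows that $\tau\le C\eta$ and $K_s\tau/(J_sn)\le C\eta^2$. On the event (9), therefore,

$$
\hat L_{K_s,J_s}\ge\rho_s-C\eta. \tag{12}
$$

If $\chi^2(P\|Q)\le\eta^2$, then $\delta\le\eta$, and (11) gives the same bound on $\tau$ for $s=1$. So (12) also holds for $s=1$ in that case.

For each integer $0\le j\le1/\eta$, select the largest admissible $s$ with $\rho_s\ge j\eta$, if one exists. Select $s=1$ as well. This gives at most $2/\eta$ values, none of which depends on $P$. Let $\hat L$ be the maximum of $\hat L_0$ and the corresponding statistics $\hat L_{K_s,J_s}$.

The events of Theorems 2 and 3 all hold, and $N'\le N$, with probability at least $1-0.01-6\eta-2/N\ge0.9$. On this event $\hat L\le R(P)$. For the lower bound, let $s_*=\lceil1+N\delta\rceil\le2(1+N\delta)$.

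If $s_*\le\eta^5N$, some selected $s\ge s_*$ has $\rho_s\ge\rho_{s_*}-\eta$. By (12), Lemma 2, and (2),

$$
\hat L\ge\rho_{s_*}-C\eta\ge r_{\eta K_{s_*}}(Q)-C\eta\ge r_{\eta^7M_N(\delta)/2}(P)-C\eta.
$$

If $s_*>\eta^5N$, then $\eta^7M_N(\delta)/2\le2\eta^2N\log N$. Theorem 2, applied with accuracy $C\eta^2$, gives the same conclusion.

In the chi-square case, the choice $s=1$ gives $\hat L\ge r_{\eta^7N^2}(P)-C\eta$. Taking $c_0$ small enough proves (a).

(b) If $\delta<1/N$, then $M_N(\delta)\ge N^2/2$, and Theorem 4(a) applies with $P=Q$. Otherwise, apply Theorem 4(b) with $\delta'=\min\{\delta,\epsilon/4\}\ge1/N$. We have $N\log(eN\delta')/\delta'\le8M_N(\delta)/\epsilon$. By (2), replacing $Q$ by $P$ raises the additive term to $4\delta'\le\epsilon$. ∎

**Remark 2.** Theorem 5 converts score matching error into effective sample size. If $Q$ satisfies a log-Sobolev inequality, the Kullback–Leibler divergence of $P$ from $Q$ is at most a multiple of the score matching loss $L$ [19]. Pinsker's inequality then gives $\delta=O(\sqrt L)$. With a fixed log-Sobolev constant, losses of order $N^{-1/2}$ and $N^{-1}$ yield effective sample sizes of order at least $N^{5/4}$ and $N^{3/2}$. These conditions affect only the size of the certificate, never its validity.

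**Remark 3.** Demanding validity only for smooth priors does not evade the converse. Suppose that $Q$ has a density and that $x\mapsto w(\cdot|x)$ is continuous in $L^1$. Replace each sample by $(1-h)x_i+hz_i$, where the $z_i$ are i.i.d. with density $\varphi^2$ for some $\varphi\in C_c^\infty(\operatorname{int}\mathcal X)$. Every prior then becomes a smooth density with finite Fisher information. As $h\to0$, the quantities $R$ and $r_M$ change by $o(1)$ uniformly, and $Q$ moves by $o(1)$ in total variation. Applying Theorem 5(b) to the composed procedure gives the same conclusion within this smooth class, with arbitrarily small increases in the radius and in $\epsilon$.

## VI. Applications

### A. Estimating versus Attaining the MMSE

Fix a likelihood and consider three worst-case errors.

- The plug-in bias is $\mathcal B(M)\triangleq\sup_P[R(P)-r_M(P)]$.
- The estimation error $\mathcal E(N)$ is the infimum of those $\alpha$ for which some function of $N$ samples is within $\alpha$ of $R(P)$ with probability at least $0.9$, for every $P$.
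- The learning error is $\mathcal A(N)\triangleq\inf_{\hat a}\sup_P[\mathbb E\mathcal R_w(\hat a;P)-R(P)]$, where $\hat a$ is an estimator trained on $N$ prior samples.

**Theorem 6.** *For every likelihood, every $\epsilon\in(0,1)$, and every $N\ge C\epsilon^{-4}$,*

$$
\tfrac12\mathcal B(CN\log N/\epsilon)-\epsilon\le\mathcal E(N)\le\mathcal B(c\epsilon N\log N)+\epsilon, \tag{13}
$$

$$
\mathcal B(N/\epsilon)-\epsilon\le\mathcal A(N)\le\mathcal B(c\epsilon^5N)+\epsilon. \tag{14}
$$

*Proof.* The upper bound in (13) follows from Theorem 2.

For the lower bound, suppose $\hat R$ has accuracy $\alpha$. Then $\hat R-\alpha$ is a certificate that is at least $R(P)-2\alpha$ with probability $0.9$. Apply Theorem 4(b) with $\delta=\epsilon/2$. The two events intersect, so for every $Q$,

$$
R(Q)-\delta-2\alpha\le r_{CN\log N/\epsilon}(Q)+3\delta.
$$

Taking the supremum over $Q$ proves (13).

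For the lower bound in (14), take the random prior $Q_m$ with $m=\lceil N/\epsilon\rceil$. With probability at least $1-\epsilon$, the index of the test point differs from all training indices. On that event the test point has law $Q$ and is independent of the training data. The average risk is therefore at least $R(Q)-\epsilon$, while the average MMSE is $r_m(Q)$.

The upper bound in (14) is proved in Appendix C. ∎

Thus, if attaining the MMSE requires $M$ samples, estimating it requires $M/\log M$. This holds for every likelihood, up to constant-factor changes in the accuracy and factors polynomial in it.

### B. High-Dimensional Denoising

Let $x=D^{-1/2}(\xi_1,\dots,\xi_D)$ with $\xi_i\in[0,1]$, and let the coordinates be observed through independent copies of a scalar channel. Under the model $Q$, the $\xi_i$ are i.i.d. Write $R_1$ for the scalar MMSE. Suppose the scalar information density has mean $I$ and variance $V\in(0,\infty)$.

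Let $\mathcal C(N,\delta)$ be the supremum of the values that a certificate can reach with probability at least $0.9$ under every prior within total variation distance $\delta$ of $Q$.

**Corollary 1.** *Suppose $D\to\infty$, $\delta\to0$, and $\log M_N(\delta)=DI+z\sqrt{DV}+o(\sqrt D)$. Then*

$$
\mathcal C(N,\delta)\to R_1\,\mathbb P[\mathcal N(0,1)\le z].
$$

*Proof.* Let $E=\{w\le Kw_Q\}$ and $u=x-\mathbb E[x|y]$. Then

$$
R^{(K)}(Q)=\mathbb E\big[\|u\|^2\mathbf 1_E\big]-\mathbb E\left[\frac{\|\mathbb E[u\mathbf 1_E|y]\|^2}{\mathbb P[E|y]}\right].
$$

The coordinates are independent given $y$, so the posterior covariance has norm at most $1/D$. By the Cauchy–Schwarz inequality, the second term is at most $1/D$. By the law of large numbers, the first is $R_1\mathbb P[E]+o(1)$.

The central limit theorem now gives the stated limit for $R^{(K)}(Q)$ whenever $\log K=DI+z\sqrt{DV}+o(\sqrt D)$. Lemma 2 with $K=MD$ and $K=M/D$ transfers the limit to $r_M(Q)$. Apply Theorem 5 and (2), and let $\epsilon\to0$. ∎

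With an exact model the transition occurs at $N=e^{DI/2+o(D)}$. If the model error decays only subexponentially, it occurs at $N=e^{DI+o(D)}$. Exponentially below the first threshold, no positive constant can be certified, even when the model equals the true prior.

## VII. Conclusions and Future Directions

We characterized the MSE lower bounds that can be certified from prior samples under any known likelihood. The answer is the MMSE of a random codebook whose size grows from $N\log N$ to $N^2$ as the prior model improves. A learned model can therefore reduce the required sample size to roughly its square root without being trusted. Larger savings require assumptions on the prior, such as the well-specified score classes of [2], and our converse does not address the rates within those classes.

Several questions remain. The powers of $\epsilon$ in our upper and lower bounds do not match, and the constants would need to be improved for numerical use. The certificates use the inner-product structure of the squared error, and it would be useful to know which other losses obey the same law. Finally, the learner in (14) is obtained from a minimax theorem, and an explicit construction would be of interest.

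## References

[1] H. L. Van Trees and K. L. Bell, Eds., *Bayesian Bounds for Parameter Estimation and Nonlinear Filtering/Tracking*. Wiley-IEEE Press, 2007.

[2] E. Scope Crafts, X. Zhang, and B. Zhao, "Bayesian Cramér-Rao bound estimation with score-based models," arXiv:2309.16076, 2023.

[3] H. V. Habi, H. Messer, and Y. Bresler, "Learned Bayesian Cramér-Rao bound for unknown measurement models using score neural networks," arXiv:2502.00724, 2025.

[4] E. Scope Crafts, T. Wynn, S. Park, M. Anastasio, and U. Villa, "Latent score-based Bayesian Cramér-Rao bound estimation for high-dimensional imaging systems," arXiv:2610.03956, 2026.

[5] D. L. Donoho, "One-sided inference about functionals of a density," *Ann. Statist.*, vol. 16, 1988.

[6] A. Levin and B. Nadler, "Natural image denoising: Optimality and inherent bounds," in *Proc. CVPR*, 2011.

[7] M. M. Müller, Y. Luo, and R. F. Barber, "Are all models wrong? Fundamental limits in distribution-free empirical model falsification," arXiv:2502.06765, 2025.

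[8] D. McAllester and K. Stratos, "Formal limitations on the measurement of mutual information," in *Proc. AISTATS*, 2020.

[9] G. Valiant and P. Valiant, "Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs," in *Proc. STOC*, 2011.

[10] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[11] A. Orlitsky, A. T. Suresh, and Y. Wu, "Optimal prediction of the number of unseen species," *Proc. Natl. Acad. Sci.*, vol. 113, 2016.

[12] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, vol. 47, 2019.

[13] J. Jiao, Y. Han, I. Fischer-Hwang, and T. Weissman, "Estimating the fundamental limits is easier than achieving the fundamental limits," arXiv:1707.01203, 2017.

[14] C. L. Canonne, A. Jain, G. Kamath, and J. Li, "The price of tolerance in distribution testing," arXiv:2106.13414, 2021.

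[15] C. E. Shannon, "Certain results in coding theory for noisy channels," *Inf. Control*, vol. 1, 1957.

[16] S. Chatterjee and P. Diaconis, "The sample size required in importance sampling," *Ann. Appl. Probab.*, vol. 28, 2018.

[17] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[18] K. Fan, "Minimax theorems," *Proc. Natl. Acad. Sci.*, vol. 39, 1953.

[19] F. Koehler, A. Heckett, and A. Risteski, "Statistical efficiency of score matching: The view from isoperimetry," in *Proc. ICLR*, 2023.

## Appendix A: Proofs for Section III

*Proof of Lemma 3.* Let $s_j=\sin^2(j\pi/J)$ and

$$
F(s)=\prod_{j=1}^{(J-1)/2}(1-s/s_j)^2,\qquad\text{so that}\qquad F(\sin^2\theta)=\Big(\frac{\sin J\theta}{J\sin\theta}\Big)^2.
$$

Define the $\beta_k$ by $\kappa(\lambda)=e^{-\lambda}F(\lambda/(2J))$. Then $\kappa\ge0$, $\beta_0=1$, and $\beta_k=0$ for $k\ge J$.

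Since $\prod_js_j=J/2^{J-1}$, we have $|F|\le8^{J-1}$ on the complex unit circle. Cauchy's estimate gives $|\beta_k|\le k!\,(2J)^{-k}8^{J-1}\le2^{-k}8^{J-1}$ for $k<J$.

Put $s=\lambda/(2J)$. It remains to show that $\kappa(\lambda)(1+J^2s/3)\le1$.

If $s\ge1$, then $F(s)\le(4s)^{J-1}/J^2$. The left side is therefore at most $(4se^{-2s})^J\le1$.

If $0<s<1$, write $s=\sin^2\theta$ with $0<\theta<\pi/2$. We use $\csc^2z\ge z^{-2}+1/3$, which follows from the Laurent series for $0<z<\pi$ and from $\csc^2z\ge1$ otherwise. Together with $\tan\theta\ge\theta$, it gives

$$
1/F(s)\ge s/\theta^2+J^2s/3\ge1-s+J^2s/3.
$$

Since $F(s)\le1$ on this range, $1/\kappa(\lambda)\ge1/F(s)+\lambda\ge1+J^2s/3$. ∎

## Appendix B: Proofs for Section V

*Proof of Theorem 4(a).* Take the random prior $Q_m$ with $m=100N^2$. The $N$ sampled indices are distinct except with probability $0.005$, and in that case the sample has law $Q^{\otimes N}$. By Chebyshev's inequality, $R(Q_m)\le r_m(Q)+1/N$ with probability at least $0.99$. Validity under $Q_m$ gives the claim with probability at least $0.9-0.01-0.005$. ∎

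*Proof of Theorem 4(b).* The moment matching follows the approach of [10], [14]. In this proof only, set

$$
n=400N,\quad\gamma=\frac\delta{100},\quad d=\lceil\log(1200N\delta)\rceil,\quad\Lambda=\frac d{15},\quad\lambda_0=\frac{\gamma\Lambda}{d^2},\quad M=\frac n{\lambda_0}.
$$

Then $M=6\cdot10^5Nd/\delta\le CN\log(eN\delta)/\delta$. Write $[z]$ for the unit point mass at $z$.

*Step 1: matching moments.* Markov's polynomial inequality states that $\|f'\|_\infty\le(2d^2/\Lambda)\|f\|_\infty$ for polynomials of degree at most $d$ on $[0,\Lambda]$. The functional $f\mapsto f(\lambda_0)-f(0)$ on this space therefore has norm at most $2\gamma$.

By the Hahn–Banach and Carathéodory theorems, it is represented by a finitely supported signed measure $\sigma$ on $[0,\Lambda]$ with $|\sigma|([0,\Lambda])\le2\gamma$. Taking $f=1$ shows that $\sigma_+$ and $\sigma_-$ each have mass at most $\gamma$. The measures

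$$
\pi_0=[0]+\sigma_+,\qquad\pi_1=[\lambda_0]+\sigma_-
$$

have the same moments of orders $0,\dots,d$.

*Step 2: two random priors.* Associate a random measure on $\mathcal X$ with each term $\alpha[\lambda]$ of $\pi_i$, independently. If $\lambda=0$, take $\alpha Q$. If $\lambda>0$, place mass $\lambda/n$ at each point of a Poisson process with intensity $(n\alpha/\lambda)Q$. In both cases the expected mass is $\alpha$. Summing gives

$$
\xi_0=Q+\zeta_0,\qquad\xi_1=\frac1M\sum_{j=1}^Z[x_j]+\zeta_1,
$$

where $Z\sim\mathrm{Poi}(M)$, the $x_j$ are i.i.d. from $Q$, and $\mathbb E\zeta_i(\mathcal X)\le\gamma$. Let $P^{(i)}$ be $\xi_i$ normalized, or $Q$ if $\xi_i=0$.

Each event $\{\zeta_i(\mathcal X)\le\delta\}$ has probability at least $0.99$. For $i=0$ it implies $\mathrm{TV}(P^{(0)},Q)\le\delta$.

By Chebyshev's inequality, the events $\{M/2\le Z\le2M\}$ and $\{R(Q_Z)\le r_Z(Q)+10/\sqrt Z\}$ also each fail with probability at most $0.01$. When both hold and $\zeta_1(\mathcal X)\le\delta$, we have $\mathrm{TV}(P^{(1)},Q_Z)\le2\delta$ and $10/\sqrt Z\le\delta$. Hence

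$$
\mathbb P\big[R(P^{(1)})\le r_{2M}(Q)+3\delta\big]\ge0.97. \tag{15}
$$

*Step 3: indistinguishability.* Given $\xi_i$, draw a Poisson process with intensity $n\xi_i$. By the marking theorem, its unconditional law is that of $\sum_{k\ge1}k\Pi_k$. Here the $\Pi_k$ are independent Poisson processes with intensities $\phi_k(\pi_i)Q$, where

$$
\phi_k(\pi)=n\int\frac{e^{-\lambda}\lambda^{k-1}}{k!}\,\pi(d\lambda).
$$

The total variation distance between the two unconditional laws is at most

$$
\sum_k|\phi_k(\pi_0)-\phi_k(\pi_1)|=n\int f\,d(\pi_0-\pi_1),
$$

where $f(\lambda)=\mathbb Eh(\mathrm{Poi}(\lambda))$ for some $h$ with $|h|\le1$. Differentiating $f$ takes forward differences of $h$, so $|f^{(d+1)}|\le2^{d+1}$. The remainder of the degree-$d$ Taylor polynomial at zero is thus bounded on $[0,\Lambda]$ by

$$
\frac{(2\lambda)^{d+1}}{(d+1)!}\le\frac\lambda\Lambda\Big(\frac{2e}{15}\Big)^{d+1}\le\frac\lambda\Lambda e^{-d}.
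$$

The Taylor polynomial cancels by Step 1, and $\int(\lambda/\Lambda)\,d(\pi_0+\pi_1)\le3\gamma$. The distance is therefore at most $3n\gamma e^{-d}\le0.01$.

List the points in random order and keep the first $N$. When $\xi_i(\mathcal X)\ge1/2$, there are fewer than $N$ points with probability at most $0.01$. This mass condition always holds for $i=0$, and it fails with probability at most $0.01$ for $i=1$. The unconditional laws of $N$ i.i.d. samples from $P^{(0)}$ and from $P^{(1)}$ thus differ by at most $0.04$.

*Step 4: conclusion.* By validity and (15), the event $\{\hat L\le r_{2M}(Q)+3\delta\}$ has probability at least $0.87$ under $P^{(1)}$. It therefore has probability at least $0.83$ under $P^{(0)}$. It occurs together with $\mathrm{TV}(P^{(0)},Q)\le\delta$ with probability at least $0.82$, so some realization of $P^{(0)}$ has the required properties. ∎

## Appendix C: Proofs for Section VI

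*Proof of the upper bound in (14).* Set

$$
\eta=\epsilon/11,\qquad k=\lceil1/\eta\rceil,\qquad m=\lfloor N/k\rfloor,\qquad M=\eta^5N/8,\qquad K=M/\eta.
$$

Since $k\le2/\eta$ and $m\ge N/(2k)$, we have $kK/m\le\eta^2$.

*Step 1: a random prior.* Suppose first that $P$ is drawn from a known distribution on finitely many finitely supported priors. Form $k$ disjoint blocks of $m$ samples. For $0\le j\le k$, let $\bar P_j$ be the conditional mean of $P$ given the first $j$ blocks, and let

$$
v_j=w\,\mathbf 1\Big\{w\le K\max_{i\le j}w_{\bar P_i}\Big\}.
$$

The numbers $\mathbb E\iint v_j\,dP\,dy$ are nondecreasing and lie in $[0,1]$. Both $v_j$ and $v_{j-1}$ are determined by the first $j$ blocks. Hence some deterministic $j\in\{1,\dots,k\}$ satisfies

$$
\mathbb E\iint(v_j-v_{j-1})\,d\bar P_j\,dy=\mathbb E\iint(v_j-v_{j-1})\,dP\,dy\le\eta.
$$

Output the Bayes estimator for $\bar P_j$, whose average risk is $\mathbb ER(\bar P_j)$. The definition of $\mathcal B$ and Lemma 2 give

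$$
R(\bar P_j)\le\mathcal B(M)+R^{(K)}(\bar P_j)+\eta\le\mathcal B(M)+R_{v_j}(\bar P_j)+\eta.
$$

Therefore $\mathbb ER(\bar P_j)\le\mathcal B(M)+2\eta+\mathbb ER_{v_{j-1}}(\bar P_j)$.

Condition on $P$ and the first $j-1$ blocks. Then $v_{j-1}$ is fixed and has the envelope $K\sum_{i<j}w_{\bar P_i}$, whose integral is at most $kK$. Let $\hat a$ be the estimator of Lemma 1 for $v_{j-1}$, computed from block $j$. It is determined by the first $j$ blocks, so

$$
\mathbb ER_{v_{j-1}}(\bar P_j)\le\mathbb E\mathcal R_{v_{j-1}}(\hat a;\bar P_j)=\mathbb E\mathcal R_{v_{j-1}}(\hat a;P)\le\mathbb ER(P)+3\eta.
$$

The average excess risk is thus at most $\mathcal B(M)+5\eta$.

*Step 2: all priors.* The space $\mathbb R^D\times L^1(dy)$ is separable. Hence there is a measurable map $x\mapsto x'$ into a countable set $\mathcal X_0\subset\mathcal X$ with $\|x-x'\|\le\eta$ and $\|w(\cdot|x)-w(\cdot|x')\|_1\le\eta$. This map changes the risk of every estimator by at most $3\eta$, and every excess risk by at most $6\eta$.

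By a change of dominating measure, we may assume that $dy$ is a probability measure. The $\mathcal X$-valued estimators form a weakly compact convex subset of $L^2(dy;\mathbb R^D)$. A learner assigns one such estimator to each element of $\mathcal X_0^N$, so the learners form a compact convex set in the product topology.

Consider the random priors of Step 1 that are supported on $\mathcal X_0$. The average excess risk is affine in the distribution of $P$, and it is convex and lower semicontinuous in the learner. Under these conditions, Fan's minimax theorem [18] allows the minimum over learners and the supremum over distributions to be exchanged.

One learner therefore has excess risk at most $\mathcal B(M)+5\eta$ for all finitely supported priors on $\mathcal X_0$. By continuity in total variation, the same holds for all priors on $\mathcal X_0$. Composing it with $x\mapsto x'$ gives a measurable learner with excess risk at most $\mathcal B(M)+11\eta=\mathcal B(M)+\epsilon$ for every prior on $\mathcal X$. ∎
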